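\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{thm}{Theorem}
\numberwithin{thm}{section}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\taubar}{\overline{\tau}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\title{Extremal norms for power type bounds\\ on the Bregman divergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the best constants in the Xu--Roach bounds for the Bregman divergence of $\norm{\cdot}^r$ on $r$-convex spaces and of $\norm{\cdot}^s$ on $s$-smooth spaces, for $1<s<2<r$. Relative to the constant in the corresponding midpoint inequality they are $1/(2^{r-1}-1)$ and $(2^{1/(s-1)}-1)^{s-1}$. In particular, Lindqvist's constant cannot be improved on the class of spaces satisfying Clarkson's inequality. For all norm powers $p>1$ we also find the asymptotically optimal lower bound when the modulus of convexity is at least $\phi$, where $0<\phi(\tau)=o(\tau^2)$ and $\phi(\tau)/\tau$ is convex, together with the dual upper bound. The extremal norms are built from Takagi functions. In every dimension at least two, they exist arbitrarily close to any norm that satisfies the hypothesis with a strictly better constant.
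\end{abstract}

\section{Introduction}

Error estimates for iterative and variational methods in a Banach space $\X$ are often proved for the Bregman divergence $\Delta^{x^*}_{\F_p}(y,x)$ of $\F_p=\frac1p\norm{\cdot}^p$ and then converted into norm estimates. The conversion uses the inequalities of Xu and Roach \cite{XR}, which bound the divergence by the moduli of convexity and smoothness $\delta_\X$ and $\rho_\X$. Sprung \cite{Sp} gave a short proof with simple constants. For $\norm x=1$ and $\tau=\norm{x-y}\to0$, his upper bound is $(2+o(1))\rho_\X(\tau)$ if $\X$ is not $2$-smooth, and his lower bound has the form $C\delta_\X(\tau/C)$ \cite[Theorem 4.1, Remark 4.2]{Sp}. Related comparisons, also up to constants, appear in \cite{Iv}. Here we ask for the best bound that follows from a \emph{given} amount of convexity or smoothness.

The case used most often is that of power type. By \cite[Proposition 7]{BCL}, $\X$ is $r$-convex, respectively $s$-smooth, if and only if for some $\kappa\in(0,1]$, respectively $K\ge1$, and all $u,v\in\X$,
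\begin{align}
\tfrac12(\norm{u+v}^r+\norm{u-v}^r)&\ge\norm u^r+\kappa\norm v^r,\label{eq:C}\\
\tfrac12(\norm{u+v}^s+\norm{u-v}^s)&\le\norm u^s+K\norm v^s.\label{eq:S}
\end{align}
For $\kappa=K=1$ these are Clarkson's inequalities. If $r=s=2$, they are equivalent to Bregman bounds with the same constants, see \cite[Theorem 3.1]{XZ}. For $r>2$, a halving argument used by Lindqvist \cite{Li} and Ball \cite{Ba}, see also \cite[Lemma 6.5]{MN}, turns \eqref{eq:C} into
\begin{equation}\label{eq:introC}
r\,\Delta^{x^*}_{\F_r}(y,x)\ge\frac{\kappa}{2^{r-1}-1}\norm{x-y}^r .
\end{equation}
The argument looks wasteful: in $L^4$ it gives $1/7$, while the best constant there is $1/3$. Under \eqref{eq:S}, the usual upper bounds for $s\Delta^{x^*}_{\F_s}(y,x)$ are $K\norm{x-y}^s$ times either $2$, by the argument of \cite[Proposition 3.5]{Sp}, or $1/(2^{s-1}-1)$, as in \cite[Lemma 4.1]{NPSS}.

We show that \eqref{eq:introC} is nevertheless optimal for every $r>2$ and every $\kappa\in(0,1]$, already for normed planes. For $1<s<2$ neither of the two usual factors is optimal, and the right one is
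\begin{equation}\label{eq:Cs}
C_s=\bigl(2^{1/(s-1)}-1\bigr)^{s-1}.
\end{equation}
We also obtain the optimal constants for the symmetric Bregman divergence and for the H\"older continuity of the duality mapping. More generally, let $\delta_\X\ge\phi$, where $0<\phi(\tau)=o(\tau^2)$ and $\phi(\tau)/\tau$ is convex. Then for every $p>1$ the optimal lower bound at unit vectors, as $\tau\to0$ and up to a factor $1+o(1)$ in the argument, is
\begin{equation}\label{eq:Phi}
\Phi(\tau)=\sum_{k=0}^\infty2^{k+1}\phi(2^{-k}\tau).
\end{equation}
Moduli of quadratic order are not treated.

The bounds themselves come from halving and from the duality used in \cite{Sp}. Our main contribution is their optimality. It requires a norm whose midpoint inequality is nearly an equality at all dyadic scales at once. On the real line, Takagi functions have this property. This is known from the theory of approximately convex functions, through work of Boros \cite{Bo}, Tabor and Tabor \cite{TT} and Mak\'o and P\'ales \cite{MP}; see also \cite{Al}, and \cite{HM} for strong convexity. We take the one-dimensional inequality from \cite{MP} and insert infinitely many Takagi arcs into a given unit sphere. The difficulty is to retain the exact midpoint constant at all points and in all directions.

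Section \ref{sec:tools} collects the tools. Section \ref{sec:moduli} relates the moduli to midpoint estimates, and Section \ref{sec:construction} contains the construction. The main theorems are stated and proved in Section \ref{sec:powers}.

\section{Tools from convex analysis}\label{sec:tools}

All spaces are real Banach spaces of dimension at least two, $S_\X$ is the unit sphere, and $p'=p/(p-1)$. For a convex function $\F$ and $x^*\in\partial\F(x)$ we write
\begin{align*}
\Delta_\F^{x^*}(y,x)&=\F(y)-\F(x)-\langle x^*,y-x\rangle,\\
\Gamma_\F(u,v)&=\tfrac12\bigl(\F(u+v)+\F(u-v)\bigr)-\F(u).
\end{align*}
We use the midpoint gap $\Gamma$ for nonconvex functions too. If $\F$ is convex, then $t\mapsto\Gamma_\F(u,tv)$ is nonnegative and nondecreasing for $t\ge0$. If $\F\ge\mathcal G$ at $u\pm v$, then
\begin{equation}\label{eq:minor}
\Gamma_\F(u,v)\ge\Gamma_{\mathcal G}(u,v)-\bigl(\F(u)-\mathcal G(u)\bigr).
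\end{equation}

For $p>1$ let $J_p=\partial\F_p$ be the duality mapping. If $x,y\in S_\X$, then $J_p(x)$ consists of the norming functionals $x^*$ of $x$, and $\Delta^{x^*}_{\F_p}(y,x)=1-\langle x^*,y\rangle$. We compare the classical moduli
\begin{align*}
\delta_\X(\tau)&=\inf\{1-\norm{x+y}/2:\ x,y\in S_\X,\ \norm{x-y}=\tau\},\\
\rho_\X(\tau)&=\sup\{\Gamma_{\norm\cdot}(x,\tau y):\ x,y\in S_\X\},
\end{align*}
where $\delta_\X=\infty$ on $(2,\infty)$, with the moduli of \cite{Sp} taken uniformly over the sphere:
\begin{align*}
\delta_{\X,p}(\tau)&=\inf\{\Delta^{x^*}_{\F_p}(y,x):\ x\in S_\X,\ x^*\in J_p(x),\ \norm{x-y}=\tau\},\\
\rho_{\X,p}(\tau)&=\sup\{\Delta^{x^*}_{\F_p}(y,x):\ x\in S_\X,\ x^*\in J_p(x),\ \norm{x-y}=\tau\}.
\end{align*}
For $f\colon[0,\infty)\to[0,\infty]$ and $\tau\ge0$ put $f^*(\tau)=\sup_{t\ge0}(\tau t-f(t))$. Recall that uniformly convex spaces and uniformly smooth spaces are reflexive.

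\begin{lem}\label{lem:known}
Let $\X$ be reflexive.
\begin{enumerate}
\item The functions $\delta_\X(\tau)$ and $\delta_{\X,p}(\tau)/\tau$ are nondecreasing.
\item We have $\rho_{\X^*}(\tau)=\delta_\X^*(\tau/2)$ and $\rho_{\X^*,p'}=\delta_{\X,p}^*$.
\item $\X$ satisfies \eqref{eq:C} if and only if $\X^*$ satisfies \eqref{eq:S} with $s=r'$ and $K=\kappa^{1-s}$.
\end{enumerate}
\end{lem}
\begin{proof}
For the classical moduli see \cite[Section 1.e]{LT}. The assertions on $\delta_{\X,p}$ follow from \cite[Propositions 3.7 and 3.9]{Sp}, since the conjugate of an infimum is the supremum of the conjugates. Part 3 is \cite[Lemma 5]{BCL}.
\end{proof}

An \emph{$\eps$-renorming} of $\X$ is a space $(\X,N)$ with $\norm\cdot\le N\le(1+\eps)\norm\cdot$. If $\X$ is reflexive, the dual of an $\eps$-renorming of $\X^*$ is isometric to an $\eps$-renorming of $\X$.

\section{Moduli and midpoint estimates}\label{sec:moduli}

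A modulus of convexity may decay faster than every power, so we place error factors in the argument.

\begin{defi}
We write $f\preceq g$ if for every $\lambda>1$ we have $f(\tau)\le g(\lambda\tau)$ for all sufficiently small $\tau\ge0$. We write $f\simeq g$ if $f\preceq g\preceq f$.

A function $\phi(t)=t\psi(t)$ on $[0,\infty)$ is \emph{admissible} if $\psi$ is finite and convex, $\psi(0)=0$, $\psi(t)>0$ for $t>0$, and $\psi(t)=o(t)$ as $t\to0$.
\end{defi}

Examples are $Kt^r$ with $K>0$ and $r>2$. An admissible $\phi$ is convex, and $\phi(t)/t^2$ is nondecreasing, that is,
\begin{equation}\label{eq:scale}
\phi(\lambda t)\ge\lambda^2\phi(t)\qquad(\lambda\ge1).
\end{equation}
From now on $\phi$ is admissible and $\omega(t)=\phi(2t)$. Then $\omega$ is admissible too, and \eqref{eq:Phi} reads $\Phi(\tau)=\sum_{k\ge1}2^k\omega(2^{-k}\tau)$. By \eqref{eq:scale}, $2\phi\le\Phi\le4\phi$.

\begin{lem}\label{lem:conj}
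Let $f,g\colon[0,\infty)\to[0,\infty]$ vanish at $0$, and let $\inf_{t\ge\taubar}f(t)/t>0$ for all $\taubar>0$. Then $g\preceq f$ implies $f^*\preceq g^*$.
\end{lem}
\begin{proof}
Given $\lambda>1$, choose $\taubar$ with $f(t)\ge g(t/\lambda)$ for $t\le\taubar$. For these $t$ we have $\tau t-f(t)\le g^*(\lambda\tau)$. If $\tau$ is small, then $\tau t-f(t)\le0$ for all other $t$.
\end{proof}

The condition on $f$ holds for $\phi$, $\Phi$ and $\phi^*$, which are convex and vanish only at $0$. By Lemma \ref{lem:known} it also holds for $\delta_\X$ and $\delta_{\X,p}$ whenever they vanish only at $0$. The next lemma is the halving argument.

\begin{lem}\label{lem:halving}
If $\F\colon\X\to\R$ is convex and $x^*\in\partial\F(x)$, then
\[
\Delta_\F^{x^*}(x+v,x)\ge\sum_{k\ge1}2^k\,\Gamma_\F(x+2^{-k}v,2^{-k}v).
\]
\end{lem}
\begin{proof}
Iterate the identity $\Delta_\F^{x^*}(x+v,x)=2\Gamma_\F(x+\frac v2,\frac v2)+2\Delta_\F^{x^*}(x+\frac v2,x)$ and discard the nonnegative remainder.
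\end{proof}

Since $\phi(t)=o(t^2)$, the exponent of the norm power plays no role asymptotically.

\begin{prop}\label{prop:mid}
Let $p>1$. Then $\delta_\X\succeq\phi$ if and only if for every $\lambda\in(0,1)$ there is $\taubar>0$ such that
\begin{equation}\label{eq:mid}
\Gamma_{\F_p}(u,v)\ge\omega(\lambda\norm v)\qquad(u\in S_\X,\ \norm v\le\taubar).
\end{equation}
\end{prop}
\begin{proof}
Let $\delta_\X\succeq\phi$, put $\mu=\lambda^{1/4}$, and let $t=\norm v$ be small. We may assume that $A=\norm{u+v}\ge B=\norm{u-v}$. Both numbers lie in $[1-t,1+t]$, and $m=(A+B)/2\ge1$. Taylor's theorem gives $c_p>0$ with
\[
\Gamma_{\F_p}(u,v)\ge c_p(A-B)^2+m-1 .
\]
If $A-B\ge2(1-\mu)t$, the first term is at least $\omega(t)$ for small $t$. Otherwise put $x=(u+v)/A$ and $y=(u-v)/B$. From $2v=B(x-y)+(A-B)x$ we get $\norm{x-y}\ge2\mu^2t$. From $2u=B(x+y)+(A-B)x$ and \eqref{eq:scale} we then get
\[
m-1\ge B\,\delta_\X(2\mu^2t)\ge\mu^2\phi(2\mu^3t)\ge\omega(\lambda t).
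\]
The required smallness of $t$ does not depend on $u$ or on the direction of $v$.

Conversely, let $x,y\in S_\X$ have small distance $\tau$, and put $u=(x+y)/2$, $v=(x-y)/2$. Then $1-\tau/2\le\norm u\le1$. By \eqref{eq:mid} and homogeneity,
\[
1-\norm u\ge\tfrac1p(1-\norm u^p)=\Gamma_{\F_p}(u,v)\ge\norm u^p\phi(\lambda\tau)\ge\phi(\lambda^2\tau).\qedhere
\]
\end{proof}

\section{Construction of extremal norms}\label{sec:construction}

For $\chi\colon[0,\frac12]\to[0,\infty)$ let
\[
S_\chi(t)=\sum_{k\ge1}2\chi(2^{-k})\dist(2^{k-1}t,\mathbb Z),\qquad t\in\R.
\]
The main theorem of Mak\'o and P\'ales \cite{MP} states that if $\chi(0)=0$ and $\chi(h)/h$ is concave, then
\begin{equation}\label{eq:MP}
-\Gamma_{S_\chi}(t,h)\le\chi(\dist(h,\mathbb Z))\qquad(t,h\in\R).
\end{equation}
For $\chi(h)=h^2$ one has the classical identity $S_\chi(t)=t(1-t)$ on $[0,1]$. Indeed, both sides are continuous, vanish at $0$ and $1$, and have the same midpoint gap on each dyadic interval.

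\begin{lem}\label{lem:takagi}
Let $\ell>0$ and $T(t)=S_{\omega(\ell\,\cdot)}(t/\ell)$. Then $T$ is nonnegative and has Lipschitz constant at most $\Phi(\ell)/\ell$ on $\R$. Moreover $T(0)=0$, $T(\ell-t)=T(t)$, and
\begin{equation}\label{eq:takagi}
-\Gamma_T(t,h)\ge\omega(h)\qquad(0\le t-h\le t+h\le\ell).
\end{equation}
In particular, $T$ is concave on $[0,\ell]$ with maximum $T(\ell/2)=\phi(\ell)$.
\end{lem}
\begin{proof}
The first assertions and the value $T(\ell/2)$ can be read off from the series. For \eqref{eq:takagi} we may rescale to $\ell=1$. With $A=4\omega(1/2)$, the function $\chi(h)=Ah^2-\omega(h)$ satisfies the assumptions of \eqref{eq:MP}, and $S_\chi(t)=At(1-t)-T(t)$ on $[0,1]$. Hence $Ah^2+\Gamma_T(t,h)\le Ah^2-\omega(h)$.
\end{proof}

We now inscribe a polygon in a parabola and bend each side by such a function. Put
\[
\alpha_j=\frac1{j+1},\qquad \ell_j=\frac1{j(j+1)},\qquad I_j=[\alpha_j,\alpha_j+\ell_j]=\Bigl[\frac1{j+1},\frac1j\Bigr].
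\]
Let $j_0$ be so large that
\begin{equation}\label{eq:j0}
\omega(2h)\le h^2/16\qquad(0\le h\le2\ell_{j_0}).
\end{equation}
Given $\lambda_j\in[1,2]$ for $j\ge j_0$, let $T_j$ be the function of Lemma \ref{lem:takagi} for the length $\ell_j$ and the admissible function $\phi(\lambda_j\,\cdot)$. Define
\begin{equation}\label{eq:f}
f(\alpha_j+t)=\alpha_j^2+(2\alpha_j+\ell_j)t-T_j(t)\qquad(0\le t\le\ell_j,\ j\ge j_0),
\end{equation}
and $f(b)=b^2$ for all other $b\in\R$.

\begin{lem}\label{lem:f}
The function $f$ is convex, and $b^2\le f(b)\le2b^2$. For $j\ge j_0$, $b\in I_j$ and $0\le h\le\ell_j$,
\[
f(b)-b^2\le\ell_j^2/4,\qquad\Gamma_f(b,h)\ge\omega(\lambda_jh).
\]
\end{lem}
\begin{proof}
We omit the index $j$. By \eqref{eq:j0} and termwise comparison, $T$ is $\ell/16$-Lipschitz and $0\le T(t)\le t(\ell-t)/16$ on $[0,\ell]$. As $f(\alpha+t)-(\alpha+t)^2=t(\ell-t)-T(t)$ there, the bounds on $f$ follow, and $f$ is continuous.

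Let $b=\alpha+t$ and $h_0=\min\{t,\ell-t\}$. For $h\le h_0$ the estimate for $\Gamma_f$ is \eqref{eq:takagi}. Let $h_0<h\le\ell$. For all real $t'$ we have
\[
f(\alpha+t')\ge\alpha^2+(2\alpha+\ell)t'-T(t')+\max\{0,t'(t'-\ell)\},
\]
with equality on $[0,\ell]$. At one of the points $t'=t\pm h$ the last term is at least $\ell(h-h_0)$. Therefore
\[
\Gamma_f(b,h)\ge-\Gamma_T(t,h)+\tfrac\ell2(h-h_0)\ge\omega(\lambda h_0)+\tfrac{7\ell}{16}(h-h_0)\ge\omega(\lambda h).
\]
In the last step we used that the convex function $\omega(\lambda\,\cdot)$ has slope at most $\omega(2\lambda\ell)/\ell\le\ell/4$ on $[0,\ell]$.

For all remaining $b\in\R$ and $h\ge0$, \eqref{eq:minor} gives $\Gamma_f(b,h)\ge h^2-(f(b)-b^2)\ge0$. Thus $f$ is midpoint convex, and hence convex.
\end{proof}

The central step is to place the graph of $f$ on a unit sphere. In part (a) below neither $\omega$ nor $\taubar$ deteriorates. This is what will give exact global constants.

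\begin{prop}\label{prop:renorm}
Let $p\ge2$ and let $\phi(t)/t^p$ be nondecreasing. Suppose that for some $\Lambda>1$ and $\taubar>0$,
\begin{equation}\label{eq:slack}
\Gamma_{\F_p}(u,v)\ge\omega(\Lambda\norm v)\qquad(u\in S_\X,\ \norm v\le\taubar).
\end{equation}
Then for every $\eps>0$ there is an $\eps$-renorming $\Y=(\X,N)$ with the following properties.
\begin{enumerate}
\item[(a)] $\Gamma_{N^p/p}(u,v)\ge\omega(N(v))$ whenever $N(u)=1$ and $N(v)\le\taubar$.
\item[(b)] For all large $j$ there are $x_j,y_j\in S_\Y$ with norming functionals $x_j^*,y_j^*$, and numbers $\lambda_j\to1$, such that $N(x_j-y_j)/\ell_j\to1$ and
\begin{align*}
1-N(x_j+y_j)/2&\le\phi(\lambda_j\ell_j),\\
\max\{1-\langle x_j^*,y_j\rangle,\ 1-\langle y_j^*,x_j\rangle\}&\le\Phi(\lambda_j\ell_j),\\
\|x_j^*-y_j^*\|_{\Y^*}&\le(2+4/j)\,\Phi(\lambda_j\ell_j)/\ell_j.
\end{align*}
\end{enumerate}
\end{prop}

\begin{proof}
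We give the unit ball a corner and then cut it off by a cap that contains the graph of $f$.

\emph{Step 1: The corner.} By Auerbach's lemma in a two-dimensional subspace and the Hahn--Banach theorem, there are unit vectors $e,e_1$ with biorthogonal functionals $e^*,e_1^*$ of norm one. Let $H=\ker e^*$ and $Z=H\cap\ker e_1^*$. For $w=be_1+z\in H$ with $z\in Z$ put $|w|=|b|+\norm z$, so that $\norm w\le|w|\le3\norm w$.

Choose $\theta\in(1,1+\eps]$ and then $\sigma\in(0,1)$ so small that
\[
(1+3^p\sigma)^{1/p}<\theta,\qquad\Lambda_0:=(1-\sigma)\Lambda^p\theta^{-2p}>1.
\]
Define a norm by
\[
\norm{ae+w}_0^p=(1-\sigma)\norm{ae+w}^p+\sigma(|a|+\norm w)^p\qquad(a\in\R,\ w\in H).
\]
It agrees with $\norm\cdot$ at $e$ and on $H$, and $\norm\cdot\le\norm\cdot_0\le(1+3^p\sigma)^{1/p}\norm\cdot$. Jensen's inequality gives
\begin{equation}\label{eq:corner}
\norm{ae+w}_0\ge|a|+\sigma\norm w\ge|a|+\sigma|w|/3.
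\end{equation}
Let $N$ be any norm with $\norm\cdot\le N\le\theta\norm\cdot$, and let $N(u)=1$ and $t=N(v)\le\taubar$. Then $\norm u\ge1/\theta$ and $\norm v/\norm u\ge t/\theta$. By \eqref{eq:slack}, homogeneity, the monotonicity of $\Gamma$ and that of $\omega(t)/t^p$,
\begin{equation}\label{eq:stable}
\Gamma_{\norm\cdot_0^p/p}(u,v)\ge(1-\sigma)\Gamma_{\F_p}(u,v)\ge(1-\sigma)\theta^{-p}\omega(\Lambda t/\theta)\ge\Lambda_0\,\omega(t).
\end{equation}

\emph{Step 2: The cap.} To control the directions in $Z$ we use $q(z)=\norm z^{3/2}$. There is $c>0$ with
\begin{equation}\label{eq:q}
\Gamma_q(z,z')\ge\omega(cR^{-1/4}\norm{z'})\qquad(\norm z,\norm{z'}\le R,\ 0<R\le1).
\end{equation}
To see this, apply Proposition \ref{prop:mid} first with the exponent $p$ and then with $3/2$. Together with the monotonicity of $\Gamma$, this gives $c>0$ such that $\Gamma_q(u,v)\ge\omega(c\norm v)$ for $\norm u=1$ and $\norm v\le2$. We may assume $\omega(c)\le1/2$. If $0<\norm{z'}\le2\norm z$, then by \eqref{eq:scale}
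\[
\Gamma_q(z,z')\ge\norm z^{3/2}\omega(c\norm{z'}/\norm z)\ge\omega(c\norm z^{-1/4}\norm{z'}).
\]
If $\norm{z'}>2\norm z$, then, as $q$ is even and convex,
\[
\Gamma_q(z,z')\ge q(z')-q(z)\ge\tfrac12\norm{z'}^{3/2}\ge\omega(c\norm{z'}^{3/4}).
\]
This proves \eqref{eq:q}.

The function
\[
\beta(R)=(10+2/c)R^{1/4}+2\sqrt{\omega(R)}/R
\]
is nondecreasing and tends to $0$ as $R\to0$. Fix $R_0\in(0,1/6]$ with $\beta(R_0)\le1/8$, and $j_0\ge2/R_0$ satisfying \eqref{eq:j0}. Let $f$ be given by \eqref{eq:f} with
\[
\lambda_j=\bigl(1-4\beta(2/j)\bigr)^{-1}\in[1,2].
\]
For $w=be_1+z\in H$ and $a>0$ define
\[
g_1(w)=\max\{b^2+q(z),f(b)\},\qquad g(w)=g_1(w)+q(z),
\]
\[
M(a,w)=a+a\,g(w/a).
\]
These functions are convex, $M$ is positively homogeneous, and $0\le g(w)\le2|w|^{3/2}$ for $|w|\le1$. Consequently, for $R\le R_0$ the Lipschitz constant of $g$ on $\{|w|\le3R\}$, with respect to $|\cdot|$, is at most $2(6R)^{3/2}/(3R)\le10\sqrt R$.

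\emph{Step 3: The midpoint estimate on the cap.} Let $u=(1,w)$, $v=au+(0,w')$ with $a\in\R$ and $w'\in H$, and let $t=2|a|+|w'|$. We claim that
\begin{equation}\label{eq:cap}
\Gamma_{M^p/p}(u,v)\ge\omega(t)\qquad\text{if }R:=\max\{|w|,t\}\le R_0.
\end{equation}
Assume $t>0$, put $m=M(u)\ge1$, and define $\bar m$ and $d$ by
\[
\bar m\pm d=M(u\pm v)=(1\pm a)m+(1\pm a)\Bigl[g\Bigl(w\pm\frac{w'}{1\pm a}\Bigr)-g(w)\Bigr].
\]
The Lipschitz bound gives $|d|\ge|a|-10\sqrt R\,t$. The difference quotients $\mu[g(w\pm w'/\mu)-g(w)]$ are nonincreasing in $\mu>0$. With $w''=w'/(1+|a|)$ we thus have
\[
\bar m-m\ge(1+|a|)\Gamma_g(w,w'')\ge\Gamma_g(w,w'')\ge0.
\]
Since $p\ge2$ and $m\ge1$, it follows that
\begin{align*}
\Gamma_{M^p/p}(u,v)&\ge\tfrac1p\bigl((\bar m^2+d^2)^{p/2}-m^p\bigr)\\
&\ge\tfrac12(\bar m^2-m^2+d^2)\ge\Gamma_g(w,w'')+\tfrac12d^2.
\end{align*}
Write $w=be_1+z$, $w'=he_1+z'$ and $\beta=\beta(R)$. There are three cases.

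If $|a|\ge\beta t$, then $|d|\ge2t\sqrt{\omega(R)}/R\ge2\sqrt{\omega(t)}$, and \eqref{eq:cap} follows.

If $\norm{z'}\ge\beta t$, then \eqref{eq:q} gives $\Gamma_g(w,w'')\ge\omega(cR^{-1/4}\beta t/2)\ge\omega(t)$.

In the remaining case $|h|\ge(1-3\beta)t$, and hence
\[
h_1:=|h|/(1+|a|)\ge(1-4\beta)t\ge t/2.
\]
It suffices to show $\Gamma_{g_1}(w,w'')\ge\omega(t)$. Let $E=g_1(w)-b^2-q(z)$. If $E\le h_1^2/4$, then \eqref{eq:minor} gives
\[
\Gamma_{g_1}(w,w'')\ge h_1^2-E\ge3t^2/16\ge\beta^2t^2/4\ge\omega(t).
\]
If $E>h_1^2/4$, then $g_1(w)=f(b)>b^2$. So $b\in I_j$ for some $j\ge j_0$, and $h_1^2/4+q(z)<\ell_j^2/4$ by Lemma \ref{lem:f}. Thus $h_1\le\ell_j$, $t\le2\ell_j$ and $\norm z\le1/j$, which implies $R\le2/j$. By \eqref{eq:minor}, Lemma \ref{lem:f} and the choice of $\lambda_j$,
\[
\Gamma_{g_1}(w,w'')\ge\Gamma_f(b,h_1)\ge\omega(\lambda_jh_1)\ge\omega(t).
\]
This proves \eqref{eq:cap}.

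\emph{Step 4: Cutting off the corner.} Choose $R_1\in(0,R_0]$ such that $g(w)\le\sigma|w|/6$ for $|w|\le R_1$. Put $t_0=R_1/68$, and choose $\eta\in(0,1/2)$ with
\[
\frac{6\eta}\sigma\le\frac{R_1}4,\qquad\eta\le(\Lambda_0-1)\omega(t_0),\qquad\frac{(1+3^p\sigma)^{1/p}}{1-\eta}\le\theta.
\]
From now on we identify $(a,w)$ with $a(1-\eta)e+w\in\X$. By \eqref{eq:corner},
\begin{equation}\label{eq:cut}
M(1,w)\le\norm{(1,w)}_0+\eta-\sigma|w|/6\qquad(|w|\le R_1).
\end{equation}
On the open convex cone $\mathcal C=\{(a,w):|w|<R_1a\}$ let $N=\max\{\norm\cdot_0,M\}$. Extend $N$ evenly to $-\mathcal C$, and let $N=\norm\cdot_0$ elsewhere. By \eqref{eq:cut}, $N=\norm\cdot_0$ outside the closed set $\{|w|\le R_1|a|/4\}$. So $N$ is convex near every nonzero point. Being even, positively homogeneous and positive away from $0$, it is a norm. From \eqref{eq:corner} and \eqref{eq:cut} we also get
\[
\norm\cdot\le\norm\cdot_0\le N\le\norm\cdot_0/(1-\eta)\le\theta\norm\cdot.
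\]

To prove (a), let $N(u)=1$ and $t=N(v)\le\taubar$. By \eqref{eq:minor} and \eqref{eq:stable},
\[
\Gamma_{N^p/p}(u,v)\ge\Lambda_0\omega(t)-(1-\norm u_0^p)/p.
\]
The subtracted term is at most $\eta$. This settles the cases $\norm u_0=1$ and $t\ge t_0$.

Otherwise, after changing the sign of $u$ if necessary, $mu=(1,w)$ with $|w|\le R_1/4$ and $m=M(1,w)\in[1,2]$. Write $mv=a(1,w)+(0,w')$ and $t_1=2|a|+|w'|$. Since $\norm{mv}\le2t$, we have $|a|\le4t$ and $|aw+w'|\le8t$. Hence $t_1\le17t\le R_1/4$, and $u\pm v\in\mathcal C$. Since $N=\norm\cdot$ on $H$, the triangle inequality gives $mt\le t_1$. Now \eqref{eq:minor} and \eqref{eq:cap} yield
\[
\Gamma_{N^p/p}(u,v)\ge m^{-p}\,\Gamma_{M^p/p}(mu,mv)\ge m^{-p}\omega(mt)\ge\omega(t).
\]

\emph{Step 5: The extremal pairs.} As $M(1,0)=1>\norm{(1,0)}_0$, we have $N=M$ near $(1,0)$. Let $j$ be large and omit it from the notation. Put
\[
m_1=1+\alpha^2,\quad m_2=1+(\alpha+\ell)^2,\quad x=\frac{(1,\alpha e_1)}{m_1},\quad y=\frac{(1,(\alpha+\ell)e_1)}{m_2}.
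\]
Then $x,y\in S_\Y$, because $g(be_1)=f(b)$. From $N(e_1)=1$ and $0\le m_2-m_1\le2\ell/j$ we get $N(x-y)/\ell\to1$.

Regard the coordinates $a$ and $b$ of $(a,be_1+z)$ as linear functionals. Their norms in $\Y^*$ are at most $2$ and $1$. The functional
\[
L=(1+\alpha^2)a+(2\alpha+\ell)(b-\alpha a)
\]
equals $1$ on the segment $[x,y]$. On this segment $a\le1$ and, by \eqref{eq:f}, $N=L-a\,T(b/a-\alpha)$. So Lemma \ref{lem:takagi} gives the first inequality in (b).

Let $D=T'(0+)$, so that $0\le D\le\Phi(\lambda\ell)/\ell$, and put
\[
x^*=L-D(b-\alpha a),\qquad y^*=L+D(b-(\alpha+\ell)a).
\]
For $a=1$ these are tangent lines of $1+f$ at the two ends of $I_j$. Hence they lie below $M$ and agree with $M$ at $x$ and $y$, respectively. As $N=M$ near these points, they are subgradients of $N$, that is, norming functionals. Finally,
\[
1-\langle x^*,y\rangle=\frac{D\ell}{m_2},\qquad1-\langle y^*,x\rangle=\frac{D\ell}{m_1},\qquad y^*-x^*=D\bigl(2b-(2\alpha+\ell)a\bigr).
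\]
Since $2\alpha+\ell\le2/j$, the other two inequalities in (b) follow.
\end{proof}

\section{Application to norm powers}\label{sec:powers}

We begin with the asymptotic bounds. The extremal spaces attain them at all small distances and for all exponents $p$ simultaneously.

\begin{thm}\label{thm:asy}
Let $\phi$ be admissible, let $\Phi$ be given by \eqref{eq:Phi}, and let $\eps>0$.
\begin{enumerate}
\item If $\delta_\X\succeq\phi$, then $\delta_{\X,p}\succeq\Phi$ for all $p>1$.
\item If $\delta_\X\succeq\phi(\Lambda\,\cdot)$ for some $\Lambda>1$, then $\X$ has an $\eps$-renorming $\Y$ with
\[
\delta_\Y\simeq\phi\qquad\text{and}\qquad\delta_{\Y,p}\simeq\Phi\quad\text{for all }p>1.
\]
\item If $\rho_\X\preceq\phi^*(\cdot/2)$, then $\rho_{\X,p}\preceq\Phi^*$ for all $p>1$.
\item If $\rho_\X\preceq\phi^*(\cdot/(2\Lambda))$ for some $\Lambda>1$, then $\X$ has an $\eps$-renorming $\Y$ with
\[
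\rho_\Y\simeq\phi^*(\cdot/2)\qquad\text{and}\qquad\rho_{\Y,p}\simeq\Phi^*\quad\text{for all }p>1.
\]
\end{enumerate}
Parts 2 and 4 apply in particular to every Hilbert space of dimension at least two.
\end{thm}

\begin{proof}
\emph{Claim 1:} Fix $\lambda\in(0,1)$. Let $x\in S_\X$, $\norm v=\tau$ and $u_k=x+2^{-k}v$, so that $|\norm{u_k}-1|\le\tau$. For small $\tau$ and all $k\ge1$, Proposition \ref{prop:mid} and \eqref{eq:scale} give
\[
\Gamma_{\F_p}(u_k,2^{-k}v)\ge\norm{u_k}^p\omega(\lambda2^{-k}\tau/\norm{u_k})\ge\omega(\lambda^32^{-k}\tau).
\]
By Lemma \ref{lem:halving}, $\delta_{\X,p}(\tau)\ge\Phi(\lambda^3\tau)$.

\emph{Claim 2:} By Proposition \ref{prop:mid}, \eqref{eq:slack} holds with exponent $2$ and with $\sqrt\Lambda$ in place of $\Lambda$. Let $\Y$ be given by Proposition \ref{prop:renorm}. Property (a) and Proposition \ref{prop:mid} show $\delta_\Y\succeq\phi$, and so $\delta_{\Y,p}\succeq\Phi$ by Claim 1.

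For small $\tau>0$ let $j$ be the largest index with $N(x_j-y_j)\ge\tau$. Since $\ell_{j+1}/\ell_j\to1$, we have $\lambda_j\ell_j/\tau\to1$ as $\tau\to0$. Property (b) and the monotonicity of the moduli give $\delta_\Y(\tau)\le\phi(\lambda_j\ell_j)$ and $\delta_{\Y,p}(\tau)\le\Phi(\lambda_j\ell_j)$.

\emph{Claim 3:} As $\phi$ is convex and vanishes only at $0$, we have $\phi^*(\tau)=o(\tau)$. So $\X$ is uniformly smooth, and by Lemma \ref{lem:known} the assumption reads $\delta_{\X^*}^*\preceq\phi^*$. Lemma \ref{lem:conj} gives $\phi=\phi^{**}\preceq\delta_{\X^*}^{**}\le\delta_{\X^*}$. By Claim 1 and Lemma \ref{lem:conj} again, $\rho_{\X,p}=\delta_{\X^*,p'}^*\preceq\Phi^*$.

\emph{Claim 4:} The same argument shows $\delta_{\X^*}\succeq\phi(\Lambda\,\cdot)$. Renorm $\X^*$ by Claim 2, pass to the dual, and apply Lemmas \ref{lem:known} and \ref{lem:conj} to both relations.

Finally, a Hilbert space has $\delta_\X(\tau)\ge\tau^2/8$. This gives the hypothesis of Claim 2 and, by duality, that of Claim 4.
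\end{proof}

\begin{rem}
Up to equivalence, admissible functions cover all uniformly convex spaces that are not $2$-convex. For such a space let $\nu(t)=\inf_{t\le\tau\le2}\delta_\X(\tau)/\tau^2$ for $0<t\le2$, and let $\nu(t)=\nu(2)$ for $t>2$. Then $\phi(t)=t\int_0^t\nu$ is admissible. By Figiel's theorem \cite{Fi}, $\delta_\X(t)/t^2\le C\nu(t)$ on $(0,2]$. Hence $c\,\delta_\X(t/2)\le\phi(t)\le\delta_\X(t)$ there, for some $c>0$.
\end{rem}

\begin{cor}\label{cor:power}
Let $1<s<2<r$, $p>1$ and $K>0$, and let $C_s$ be given by \eqref{eq:Cs}. As $\tau\to0$,
\begin{align*}
\delta_\X(\tau)\ge(K+o(1))\tau^r\quad&\Longrightarrow\quad\delta_{\X,p}(\tau)\ge\Bigl(\frac{2^rK}{2^{r-1}-1}+o(1)\Bigr)\tau^r,\\
\rho_\X(\tau)\le(K+o(1))\tau^s\quad&\Longrightarrow\quad\rho_{\X,p}(\tau)\le(C_sK+o(1))\tau^s.
\end{align*}
For each line there is a normed plane in which both inequalities are equalities.
\end{cor}
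\begin{proof}
If $\phi$ is a positive multiple of $\tau^r$, then $\Phi=c\phi$ with $c=2^r/(2^{r-1}-1)$. For the second line take $r=s'$ and choose the multiple so that $\phi^*(\tau/2)=K\tau^s$. Then $\Phi^*(\tau)=c\phi^*(\tau/c)=2^sc^{1-s}K\tau^s=C_sK\tau^s$. Now apply Theorem \ref{thm:asy}.
\end{proof}

If $p$ equals the power type, we obtain exact constants for all $x$ and $y$. Part 1 of the next theorem is the known bound \eqref{eq:introC}.

\begin{thm}\label{thm:global}
Let $r>2$, $s=r'$, $0<\kappa\le1$, $K\ge1$ and $\eps>0$. Put $\gamma=\kappa/(2^{r-1}-1)$.
\begin{enumerate}
\item If $\X$ satisfies \eqref{eq:C}, then for all $x,y\in\X$, $x^*\in J_r(x)$ and $y^*\in J_r(y)$,
\[
\Delta_{\F_r}^{x^*}(y,x)\ge\frac\gamma r\norm{x-y}^r,\qquad\langle x^*-y^*,x-y\rangle\ge\frac{2\gamma}r\norm{x-y}^r.
\]
\item Let $\X$ be a Hilbert space, or let it satisfy \eqref{eq:C} with a constant $\kappa_1>\kappa$. Then $\X$ has an $\eps$-renorming that satisfies \eqref{eq:C} with $\kappa$ and in which both constants of part 1 are best possible.
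\item If $\X$ satisfies \eqref{eq:S}, then for all $x,y\in\X$, $x^*\in J_s(x)$ and $y^*\in J_s(y)$,
\begin{align*}
\Delta_{\F_s}^{x^*}(y,x)&\le\tfrac1sC_sK\norm{x-y}^s,\\
\norm{x^*-y^*}&\le(r/2)^{s-1}C_sK\norm{x-y}^{s-1},\\
\langle x^*-y^*,x-y\rangle&\le(r/2)^{s-1}C_sK\norm{x-y}^s.
\end{align*}
\item Let $\X$ be a Hilbert space, or let it satisfy \eqref{eq:S} with a constant $K_1<K$. Then $\X$ has an $\eps$-renorming that satisfies \eqref{eq:S} with $K$ and in which all three constants of part 3 are best possible.
\end{enumerate}
\end{thm}

\begin{proof}
Let $\omega(t)=\kappa t^r/r$. Then \eqref{eq:C} says $\Gamma_{\F_r}(u,v)\ge\omega(\norm v)$, and $\Phi(\tau)=\gamma\tau^r/r$.

\emph{Claim 1:} Lemma \ref{lem:halving} gives the first inequality. Adding it for $(y,x)$ and $(x,y)$ gives the second.

\emph{Claim 2:} Condition \eqref{eq:slack} holds with $p=r$, $\taubar=1$ and $\Lambda^r=\kappa_1/\kappa$. In a Hilbert space it holds with $\Lambda^r=r/2$, since for $\norm u=1$ and $t=\norm v\le1$ we have
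\[
r\,\Gamma_{\F_r}(u,v)\ge(1+t^2)^{r/2}-1\ge\tfrac r2t^r.
\]
Let $N$ be given by Proposition \ref{prop:renorm}. By (a), it satisfies \eqref{eq:C} if $N(v)\le N(u)$. Otherwise we interchange $u$ and $v$. This leaves the left side of \eqref{eq:C} unchanged and bounds it below by $N(v)^r+\kappa N(u)^r\ge N(u)^r+\kappa N(v)^r$. By (b), both Bregman divergences of the pair $x_j,y_j$ are at most $(\gamma/r+o(1))N(x_j-y_j)^r$. So neither constant can be increased.

\emph{Claim 3:} Take $\kappa=K^{1-r}$, so that $\gamma^{1-s}=C_sK$. By Lemma \ref{lem:known}, $\X^*$ satisfies \eqref{eq:C}, and by Claim 1
\[
\rho_{\X,s}(\tau)=\delta_{\X^*,r}^*(\tau)\le\Phi^*(\tau)=\gamma^{1-s}\tau^s/s.
\]
Homogeneity gives the first inequality for $x\ne0$. For $x=0$ it holds because $C_sK\ge1$. As $x\in J_r(x^*)$ and $y\in J_r(y^*)$, Claim 1 in $\X^*$ also gives
\[
\tfrac{2\gamma}r\norm{x^*-y^*}^r\le\langle x^*-y^*,x-y\rangle\le\norm{x^*-y^*}\norm{x-y}.
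\]
This implies the other two inequalities.

\emph{Claim 4:} With the same $\kappa$, let $\mathcal W$ be the renorming of $\X^*$ constructed in Claim 2. Then $\Y=\mathcal W^*$ satisfies \eqref{eq:S}. If $\rho_{\Y,s}(\tau)\le B\tau^s/s$ for all $\tau$, then
\[
\delta_{\mathcal W,r}(\tau)\ge\rho_{\Y,s}^*(\tau)\ge B^{1-r}\tau^r/r.
\]
Claim 2 forces $B^{1-r}\le\gamma$, that is, $B\ge C_sK$.

The points $x_j^*,y_j^*\in S_\Y$ from (b) have the norming functionals $x_j,y_j$. By Claim 1 in $\mathcal W$ and the last inequality in (b),
\begin{align*}
\frac{\langle x_j^*-y_j^*,x_j-y_j\rangle}{\|x_j^*-y_j^*\|_\Y^s}
&\ge(1-o(1))\frac{(2\gamma/r)\ell_j^r}{\bigl((2\gamma/r)\ell_j^{r-1}\bigr)^s}\\
&=(1-o(1))(r/2)^{s-1}C_sK.
\end{align*}
So the third constant is best possible, and hence so is the second.
\end{proof}

\begin{rem}
The norm in part 2 is not smooth, but the optimality does not depend on a choice of subgradients. If $x_1$ lies in the open segment between $x$ and $y$, then $\Delta_{\F_r}^{x_1^*}(y,x_1)\le\Delta_{\F_r}^{x^*}(y,x)$ for every $x_1^*\in J_r(x_1)$. Letting $x_1\to x$ shows that the constants are best possible for every selection of $J_r$.

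The factor $C_s$ is smaller than both factors mentioned in the introduction. Clearly $C_s<2$. H\"older's inequality, applied to $1=\sum_{k\ge1}2^{k(1-s)/s}2^{k(1-r)/r}$, gives $C_s<1/(2^{s-1}-1)$. For $s=3/2$ the three numbers are $\sqrt3$, $2$ and $1+\sqrt2$.
\end{rem}

We close with the probabilistic form of these bounds, which is the inductive step in Pisier's martingale inequalities. The first inequality below is \cite[Lemma 6.5]{MN}, and the second sharpens \cite[Lemma 4.1]{NPSS}.

\begin{cor}
Let $r,s,\kappa,K$ be as in Theorem \ref{thm:global}. Let $U$ be a Bochner integrable random vector in $\X$ with finite moment of order $r$, respectively $s$. Under \eqref{eq:C}, respectively \eqref{eq:S},
\begin{align*}
\E\norm U^r&\ge\norm{\E U}^r+\frac\kappa{2^{r-1}-1}\,\E\norm{U-\E U}^r,\\
\E\norm U^s&\le\norm{\E U}^s+\bigl(2^{1/(s-1)}-1\bigr)^{s-1}K\,\E\norm{U-\E U}^s.
\end{align*}
In the spaces of Theorem \ref{thm:global}, parts 2 and 4, the respective constant is best possible.
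\end{cor}
\begin{proof}
Apply Theorem \ref{thm:global} with $x=\E U$ and $y=U$, and take expectations. Conversely, let $U=y$ with probability $t$ and $U=x$ otherwise, and let $p\in\{r,s\}$. As $t\to0$, we have $t^{-1}\E\norm{U-\E U}^p\to\norm{x-y}^p$ and
\[
t^{-1}\bigl(\E\F_p(U)-\F_p(\E U)\bigr)\to\min_{x^*\in J_p(x)}\Delta^{x^*}_{\F_p}(y,x).
\]
Under \eqref{eq:S} the set $J_s(x)$ is a singleton. So in either case a better constant would contradict Theorem \ref{thm:global}.
\end{proof}

\end{document}
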